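# A Doubly Exponential Lower Bound for the LBFGS Quasi-Newtonian Method with Non-Crossing Line Searches on a Molecular Zipper

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interatomic distances can be turned into a 3D molecular structure by minimizing a quartic energy. Zhang, Hou, Wang, Wang and Zhang give every atom the same linear perturbation, minimize by an improved LBFGS method, and state an R-linear convergence theorem with an unspecified factor. This paper determines how slow that procedure can be.

We construct a zipper of $N$ free atoms with consistent distances. For every uniform perturbation of size at most 1 along a fixed direction, there is a starting point whose level set has only global minimizers as stationary points. Their condition numbers are bounded independently of $N$. Yet for large $N$, a polygonal path from that point inside the level set needs more than $2^{2^N}$ segments to halve the energy gap or to approach a stationary point. The improved LBFGS method obeys the same bound from a whole ball of starting points, for any fixed memory and any Wolfe steps that cross no energy ridge. The best earlier bound of this kind that we know for quartics is singly exponential.

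The double exponential is optimal. On a quartic whose coefficients and level-set radius have polynomially many bits, the method approaches a stationary point within $2^{2^{O(N)}}$ iterations. For polynomially bounded data, perturbing the coordinates independently at random reduces this to $2^{O(N)}$ with high probability.

**Highlights:** ▶ A distance geometry problem with well-conditioned solutions and a doubly exponentially thin valley. ▶ One instance for a whole interval of uniform perturbations. ▶ A lower bound for all search directions, if the steps stay in the level set. ▶ A matching upper bound for the improved LBFGS method. ▶ Random perturbation removes one exponential.

## 1 Introduction

The core of an amyloid fibril is a steric zipper, in which the side chains of two β-sheets interlock [1]. Zhang et al. [2] model the prion AGAAAAGA zipper by prescribing the distances between atoms in contact. Some atoms are fixed as anchors. The positions $X=(x_1,\dots,x_N)\in\mathbb R^n$, $n=3N$, of the others must satisfy

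$$\|x_i-x_j\|=d_{ij},\qquad (i,j)\in S, \tag{1.1}$$

where $x_j$ may be an anchor. This molecular distance geometry problem is usually replaced [3] by the minimization of

$$P(X)=\sum_{(i,j)\in S}w_{ij}\left(\|x_i-x_j\|^2-d_{ij}^2\right)^2,\qquad w_{ij}>0. \tag{1.2}$$

The function minimized in [2] is

$$P_\varepsilon(X)=P(X)-\varepsilon^TX, \tag{1.3}$$

with every entry of $\varepsilon$ equal to $0.05$. We call a perturbation *uniform* if, like this one, it applies the same force to every atom. Perturbation is also used in the duality approach to sensor networks [4].

One known obstacle is that $P$ can have nonglobal local minimizers, even when all distances are given [5, 6]. We consider the favorable case in which the initial level set has none. For $f=P_\varepsilon$ with minimum value $f^*$, Theorem 1 of [2] then gives an estimate

$$f(X_k)-f^*\le \kappa^k\,[f(X_0)-f^*] \tag{1.4}$$

for some $\kappa<1$. Can this be improved to a useful iteration bound on the problems for which the method was designed?

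We show that it cannot. On a zipper with $N$ free atoms and well-conditioned solutions, there is a starting point from which every run whose steps cross no energy ridge has

$$1-\kappa\le 2^{-2^N} \tag{1.5}$$

for large $N$. We also show that doubly exponential time is the worst that can happen before the method approaches a stationary point, when the data have polynomially many bits.

Section 2 recalls the method and earlier lower bounds. Section 3 builds the zipper and discusses the results, and Section 4 concludes. The theorems and their proofs are in the Supplementary Materials.

## 2 Methods

Steepest descent, conjugate gradient, Newton and quasi-Newton methods all move along line segments. LBFGS [7] builds its direction from a few recent steps. On nonconvex functions it can fail even with strong Wolfe steps [8], so it is often safeguarded, for example by cautious updating [9]. The method of [2] uses the shifted secant vector of Li and Fukushima [10]. Write $g_k=\nabla f(X_k)$.

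**Algorithm 1 (the improved LBFGS method [2], with identity initial matrix).**

*Step 0:* Fix $X_0$, constants $0<\sigma_1<\sigma_2<1$ and a memory $m\in\{1,2,\dots,\infty\}$. Put $B_0=I$ and $k=0$.

*Step 1:* Stop if $g_k=0$. Otherwise put $d_k=-B_k^{-1}g_k$.

*Step 2:* Take any $\lambda_k>0$ such that $s_k=\lambda_kd_k$ and $X_{k+1}=X_k+s_k$ satisfy

$$f(X_{k+1})\le f(X_k)+\sigma_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\sigma_2g_k^Ts_k. \tag{2.1}$$

*Step 3:* Put $y_k=g_{k+1}-g_k$, $y_k^*=y_k+\|g_k\|s_k$ and $\bar m=\min\{k+1,m\}$. Set

$$B_{k+1}=\mathcal U_k\circ\cdots\circ\,\mathcal U_{k-\bar m+1}(I),\qquad \mathcal U_j(B)=B-\frac{Bs_js_j^TB}{s_j^TBs_j}+\frac{y_j^*y_j^{*T}}{y_j^{*T}s_j}. \tag{2.2}$$

*Step 4:* Increase $k$ by one and return to Step 1.

Eq. 2.2 is the form analyzed in [2], and $m=\infty$ gives the full-memory method. We call a step *non-crossing* if

$$f(X_k+\theta s_k)\le f(X_k)\qquad(0\le\theta\le1). \tag{2.3}$$

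Non-crossing Wolfe steps exist whenever $f$ is bounded below: stop where the directional derivative first reaches $\sigma_2g_k^Td_k$. For a quartic and $\sigma_1\le1/16$, the first local minimizer on the ray is another, by Markov's inequality for polynomials.

The closest earlier result is due to Jarre [11]. On a version of Nesterov's Chebyshev–Rosenbrock quartic, which has a single stationary point, he showed that every polygonal descent path from a given point needs at least of order $1.618^n$ segments to reduce the value by a fixed fraction. Cartis, Gould and Toint [12] explained why this is compatible with polynomial bounds for finding a small gradient. Du et al. [13] gave an exponential lower bound for gradient descent passing a sequence of saddle points.

We take from Jarre the idea of counting segments in a thin curved valley. Repeated squaring is a classical source of doubly exponentially small quantities (see [14]), and linkages with exponentially high orders of flexibility are known in structural mechanics [15]. Our contribution is to make such a linkage the only way down to a well-conditioned solution of Eq. 1.3, for a whole interval of perturbations at once. The analysis of Algorithm 1 adapts Powell's trace and determinant argument [16]. The upper bounds adapt the ideas of effective Łojasiewicz inequalities [17] and of Yomdin's quantitative Sard theorem [18].

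## 3 Results and Discussion

### 3.1 Material for the Construction

We use an orthonormal frame $e_1,e_2,e_3$ in which the perturbation is

$$\varepsilon=(ae_3,\dots,ae_3),\qquad 0\le a\le1.$$

The choice in [2] corresponds to $e_3=(1,1,1)/\sqrt3$ and $a=0.05\sqrt3$. Algorithm 1 is unaffected by the change of frame.

Let $K$ be a large fixed integer. Put $K_i=K$ for odd $i$ and $K_i=K+1$ for even $i$, and define

$$\bar p_i=(i,K_i,0),\qquad o_i=(i-(-1)^iK_i,\,0,\,0),\qquad w_i=K/K_i. \tag{3.1}$$

The points $\bar p_i$ form a right-angled zigzag. The line through $\bar p_{i-1}$ and $\bar p_i$ meets the first axis at $o_i$. The anchors are the points $o_i\pm e_3$ and the point $o_2$.

### 3.2 The New Zipper Model

Let $\beta>0$ be a small fixed rational number. **Model 1** is Eq. 1.2 with the following $3N$ pairs. It does not depend on $a$.

| Pair | Squared distance | Weight |
|---|---|---|
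| $x_i$ and each of $o_i\pm e_3$, $i\ne2$ | $2K_i^2+1$ | $w_i$ |
| $x_2$ and each of $o_2\pm e_3$ | $2K_2^2+1-\beta/2$ | $w_2$ |
| $x_1$ and $o_2$ | $2K^2+\beta$ | $1$ |
| $x_1$ and $x_2$ | $2+K\beta$ | $1$ |
| $x_{i-1}$ and $x_i$, $i\ge3$ | $2$ | $1$ |

The perturbation swings the zigzag about the first axis. Define the small angle $\omega$ by $\sin\omega=a/(16K)$, and put

$$p_i=(i,K_i\cos\omega,K_i\sin\omega),\qquad p=(p_1,\dots,p_N),\qquad \xi_i=x_i-p_i.$$

The points $o_i,p_{i-1},p_i$ are still collinear. With $z_i=e_3^Tx_i$, the following functions all vanish at $p$:

$$\begin{aligned}u_i&=\|x_i-o_i\|^2-2K_i^2, & \zeta_i&=z_i-K_i\sin\omega,\\ v_1&=\|x_1-o_2\|^2-2K^2, & v_i&=\|x_i-x_{i-1}\|^2-2\quad(i\ge2).\end{aligned}$$

We have $\|x_i-(o_i\pm e_3)\|^2-2K_i^2-1=u_i\mp2z_i$. Completing the squares in $z_i$ therefore shows that $P_\varepsilon$ differs by a constant from

$$E=(v_1-\beta)^2+(v_2-K\beta)^2+\sum_{i\ge3}v_i^2+2w_2\left(u_2+\tfrac\beta2\right)^2+\sum_{i\ne2}2w_iu_i^2+\sum_i8w_i\zeta_i^2. \tag{3.2}$$

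Expanding in $\beta$ gives

$$E=E_0+Q-2\beta W, \tag{3.3}$$

where $E_0=\beta^2(1+K^2+w_2/2)$, $Q=\sum_i(2w_iu_i^2+8w_i\zeta_i^2+v_i^2)$, and

$$W=v_1+Kv_2-w_2u_2=\frac{\|K\xi_2-(K+1)\xi_1\|^2}{K+1}. \tag{3.4}$$

To check the last equality, use $K\xi_2-(K+1)\xi_1=K(x_2-o_2)-(K+1)(x_1-o_2)$ and expand.

Informally, the model works as follows. Its two anchors confine atom $i$ to a large circle, along which it can slide a fraction $t_i$ of the way towards $p_{i+1}$. The bond to the previous atom requires approximately

$$(1-t_{i-1})^2+t_i^2=1. \tag{3.5}$$

At a solution, almost all $t_i$ are close to 1, so the zipper has shifted by one site. By Eqs. 3.3–3.4, energy is released only when the first two atoms move. But small displacements obey $t_{i-1}\approx t_i^2/2$. The last atom must therefore travel a fixed distance along its circle while almost no energy is available, and a straight step leaves that circle at once.

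The precise results are these.

**All search directions (Theorem 1).** There is a point $\hat X$ whose level set has only well-conditioned global minimizers as stationary points. A path from $\hat X$ inside that level set needs more than $2^{2^N}$ segments to halve the energy gap or approach a stationary point. The path need not be monotone. Polynomial arcs of fixed degree $q$ reduce the bound only to $2^{2^N/q}$. With high probability, jumping over ridges does not help either, provided that the steps are short and their lengths carry a random relative error, even one as small as $2^{-2^N}$.

**A ball of starting points (Theorem 2).** With non-crossing steps, Algorithm 1 falls into the valley from every start in a ball about $\hat X$ whose radius is independent of $N$. It then needs more than $2^{2^N}$ iterations.

**Upper bounds (Theorem 3).** On any quartic whose coefficients and level-set radius have $b$ bits, Algorithm 1 comes within $2^{-b}$ of a stationary point in $2^{b\,2^{O(N)}}$ iterations. For fixed rational $a$, Model 1 has $b=O(\log N)$. Thus, for instances of polynomial bit size, the worst-case time to come within a small fixed distance of a stationary point is $2^{2^{\Theta(N)}}$. For polynomially bounded data and $\varepsilon$ drawn uniformly from $[0,0.05]^n$, that time is $2^{O(N)}$ with high probability.

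These lower bounds concern local search. Model 1 can be solved directly by placing one atom after another, and it is not meant to be a real peptide. The bounds do not cover long jumps or the simulated annealing used in the computations of [2]. Also, the gradient at $\hat X$ is doubly exponentially small, so a program with an ordinary gradient tolerance would stop there and report a wrong structure.

## 4 Conclusion

Even with consistent distances, well-conditioned solutions and no other stationary point in the level set, the R-linear estimate of [2] cannot be improved to an iteration bound below doubly exponential. No size in $[0,1]$ for the uniform perturbation repairs this. Perturbing the coordinates independently at random removes one exponential and needs no change to the algorithm. We do not claim that the resulting singly exponential bound is optimal.

## Supplementary Materials

### Mathematical Assumptions

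Let $\Omega(X_0)=\{X:f(X)\le f(X_0)\}$. The assumptions of [2] are:

- (A1) $f\in C^2$.
- (A2) The gradient and Hessian are Lipschitz continuous.
- (A3) The Hessian is positive definite at the stationary point to which the iterates converge.
- (A4) $\Omega(X_0)$ is bounded.

Since Eq. 1.3 is quartic, we read (A2) on a convex set containing the level set.

Given $c_0>0$, we call a point $X$ *stalled* relative to the start $X_0$ if its distance from every stationary point of $f$ is at least $c_0$ and

$$f(X)-f^*\ge\tfrac12[f(X_0)-f^*]\ge c_0.$$

The letters $c,C$ denote positive constants that are independent of $N$ and $a$ and may change from line to line.

### Mathematical Proof of the Lower Bounds

**Theorem 1.** *There are absolute constants $K,\beta,c_0,C_0$ with the following property. For all sufficiently large $N$ and every $a\in[0,1]$, the function $f=P_\varepsilon$ of Model 1 has a starting point $\hat X$, depending on $a$, such that:*

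*(a) The set $\Omega=\Omega(\hat X)$ lies in a bounded convex set on which $\nabla f$ and $\nabla^2f$ are $C_0$-Lipschitz. Every stationary point in $\Omega$ is a global minimizer with Hessian eigenvalues in $[c_0,C_0]$. Moreover, Eq. 1.1 has a solution.*

*(b) For each $q\ge1$ and $N\ge N_0(q)$, every continuous path in $\Omega$ from $\hat X$ made of at most $2^{2^N/q}$ polynomial arcs of degree at most $q$ contains only stalled points.*

*(c) Let $2^{-2^N}\le\eta\le1/2$. Suppose that a method starts at $\hat X$ and, in each trial, chooses any $s$ with $\|s\|\le c_0/2$. A number $\theta$ is then drawn independently and uniformly from $[1-\eta,1+\eta]$. The method either stays at its current point $X$ or, if $X+\theta s\in\Omega$, moves there. With probability at least $1-C_02^{-2^{N-1}}$, all points visited in the first $2^{2^N}$ trials are stalled.*

*Proof.* We may take $f=E$. We fix $K$ in Step 1, and then take $\beta$ small enough for Steps 2 and 3. The constants used to choose $\beta$ depend only on $K$.

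**Step 1: coordinates.** Put $r_i=(u_i,\zeta_i)$. The set $r_i=0$ is a circle through $p_i$, with unit tangent and unit radial vectors at $p_i$

$$n_i=\frac{(\cos\omega,-(-1)^i,0)}{\sqrt{1+\cos^2\omega}},\qquad \nu_i=\frac{((-1)^i,\cos\omega,0)}{\sqrt{1+\cos^2\omega}}.$$

Let $t_i=n_i^T\xi_i/\sqrt2$. For large $K$, the formula

$$x_i=o_i+z_ie_3+\sqrt2\,t_in_i+(2K_i^2+u_i-z_i^2-2t_i^2)^{1/2}\nu_i$$

defines a smooth chart on $|t_i|\le5$, $\|r_i\|\le1$. It covers all points with $\|\xi_i\|\le7$ and $\|r_i\|\le1$. Up to translation there are only two such charts for each $a$, so all estimates are uniform in $i$.

For $i\ge2$, define $\psi_i(t_{i-1},t_i,r_{i-1},r_i)$ by

$$\tfrac12v_i=t_i^2-t_{i-1}(2-t_{i-1})+\psi_i. \tag{5.1}$$

First take $r_{i-1}=r_i=0$, and put $b_i=(1,(-1)^i,0)$. As $K\to\infty$, the vector $x_i-x_{i-1}$ tends to $(1-t_{i-1})b_i+t_ib_{i+1}$ in $C^2([-5,5]^2)$, uniformly in $a$. Since $b_i\perp b_{i+1}$, it follows that $\psi_i\to0$ in $C^2$. Both $\psi_i$ and $\partial\psi_i/\partial t_i$ are exactly zero at the origin, because $v_i(p)=0$ and $n_i\perp p_i-p_{i-1}$.

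Fix $K$ large. Allowing nonzero $r_{i-1},r_i$, whose norms are at most $C\sqrt Q$, we obtain

$$\begin{aligned}|\psi_i|&\le0.01\,(t_i^2+|t_{i-1}|)+C\sqrt Q,\\ |\partial\psi_i/\partial t_i|&\le0.01\,(|t_i|+|t_{i-1}|)+C\sqrt Q,\\ |\partial\psi_i/\partial t_{i-1}|&\le0.01+C\sqrt Q.\end{aligned} \tag{5.2}$$

At $p$ we also have $\partial v_1/\partial t_1=2\sqrt2\,n_1^T(p_1-o_2)\ge K$.

On the bounded convex set $\mathcal D=\{X:\|x_i-o_i\|\le2K_i\text{ for all }i\}$, the Hessian of $E$ is block tridiagonal. Each block is a bounded Lipschitz function of at most three atoms. Hence $\nabla E$ and $\nabla^2E$ are $C$-Lipschitz on $\mathcal D$.

**Step 2: stationary points below $E_0$.** Suppose $E(X)<E_0$. Eqs. 3.3–3.4 give $Q<2\beta W\le C\beta\sqrt Q$. Thus $\sqrt Q\le C\beta$, $W\le C\beta$ and $X\in\mathcal D$.

Changing the sign of the second coordinate of every atom preserves $E$, so we may assume that this coordinate of $x_1$ is nonnegative. The difference $u_1-v_1$ determines the first coordinate of $x_1$ affinely, $\zeta_1$ determines the third, and $u_1$ then determines the square of the second. Hence $\|\xi_1\|\le C\sqrt Q$. Eq. 3.4 now gives $\|\xi_2\|\le C\sqrt\beta$, so $x_2$ is in its chart and $\|\xi_2\|\le C(|t_2|+\sqrt Q)$. Consequently,

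$$Q<2\beta W\le C\beta(t_2^2+Q).$$

For small $\beta$, the number $t_*=|t_2|$ therefore satisfies

$$0<t_*\le0.9,\qquad \sqrt Q\le C\sqrt\beta\,t_*,\qquad W\le Ct_*^2. \tag{5.3}$$

By decreasing $\beta$, we ensure that $|t_1|\le t_*$ and $\partial v_1/\partial t_1\ge1$, and that $|v_i|/2+C\sqrt Q\le0.01\,t_*$ for the constant $C$ of Eq. 5.2.

We claim that every $x_i$ with $i\ge2$ lies in its chart, with $t_*\le|t_i|\le1.1$. This holds for $i=2$. Assume it for $i-1$. Then $\|\xi_{i-1}\|\le2$ and $\|x_i-x_{i-1}\|\le2$, so $\|\xi_i\|\le6$ and $x_i$ lies in its chart. Eqs. 5.1–5.2 give

$$|t_i^2-t_{i-1}(2-t_{i-1})|\le0.01\,t_i^2+0.02\,|t_{i-1}|.$$

This is impossible if $t_{i-1}<0$. Hence $t_{i-1}>0$, and

$$\frac{t_{i-1}(1.98-t_{i-1})}{1.01}\le t_i^2\le\frac{t_{i-1}(2.02-t_{i-1})}{0.99}.$$

For $0<t_{i-1}\le1.1$, these bounds imply

$$\min\{\sqrt{t_{i-1}},\,0.9\}\le|t_i|\le1.1, \tag{5.4}$$

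which proves the claim.

For all $i\ge2$ we now have $|t_{i-1}|\le2|t_i|$, so Eq. 5.2 gives $|\partial v_i/\partial t_i|\ge2|t_i|>0$. The matrix $\partial v/\partial t$ is lower bidiagonal with nonzero diagonal. Therefore the Jacobian $J$ of $X\mapsto(r,v)$ is nonsingular. If $X$ is stationary, all $3N$ squares in Eq. 3.2 must then vanish. Thus **every stationary point with $E<E_0$ has $E=0$.**

At such a point, $E_0\le2\beta W\le C\beta t_*^2$, so $t_*\ge c$ once $\beta$ is fixed. By Eq. 5.4, there is an index $i_0$, independent of $N$, such that $0.9\le t_{i-1}\le1.1$ and $|t_i|\ge0.9$ for $i_0<i\le N$. For these indices,

$$|\partial v_i/\partial t_{i-1}|\le0.44,\qquad |\partial v_i/\partial t_i|\ge1.8.$$

The first $i_0$ rows are bounded and have diagonal entries bounded away from zero. So the entries of $(\partial v/\partial t)^{-1}$ have modulus at most $C4^{-|i-j|}$. Since $\partial v/\partial r$ is banded and bounded, $\|J\|+\|J^{-1}\|\le C$. The Hessian is $2J^T\Lambda J$, where $\Lambda$ is the diagonal matrix of the weights in Eq. 3.2. Its eigenvalues therefore lie in $[c,C]$.

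**Step 3: the valley.** At $p$ we have $E=E_0$ and $\nabla E=0$. For $i\ge2$, the differential of $v_i$ at $p$ has no $dt_i$ term, and its $dt_{i-1}$ coefficient has modulus at least 3. Hence the quadratic part of $Q$ at $p$ is at least

$$c\Big(\sum_{i\le N}\|dr_i\|^2+\sum_{i<N}dt_i^2\Big).$$

The quadratic form $W$ involves only the first two atoms. For small $\beta$ and every $N\ge3$, the quadratic part of $E$ thus has the same lower bound with $c/2$. In particular, $\nabla^2E(p)$ is positive semidefinite, and it is uniformly positive definite on the hyperplane $t_N=0$.

Now $t_N$ is affine and the Hessian is Lipschitz. So there are constants $R_0,\mu>0$ such that $E$ is $\mu$-strongly convex on every slice $\{\|X-p\|\le R_0,\ t_N=\tau\}$.

Choose a small constant $\tau_0\le2^{-34}$. For $0<\tau\le4\tau_0$, we construct a point $\Gamma(\tau)$ with all $r_i=0$ and $t_N=\tau$. Given $t_i\in(0,1/2]$, Eqs. 5.1–5.2 show that $v_i>0$ at $t_{i-1}=0$ and $v_i<0$ at $t_{i-1}=t_i^2$. (The terms $C\sqrt Q$ are absent because $r=0$.) For $i=N,\dots,2$, we can therefore choose $t_{i-1}\in(0,t_i^2)$ with $v_i=0$. Then $\|\Gamma(\tau)-p\|\le C\tau\le R_0/4$, and

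$$0<t_1,t_2,t_3\le\tau^{2^{N-3}}\le\delta,\qquad \delta:=2^{-2^{N+2}}. \tag{5.5}$$

At $\Gamma(\tau)$ we have $Q=v_1^2\le Ct_2^4$ and $W\ge ct_2^2$. Hence $E(\Gamma(\tau))<E_0$ if $\tau_0$ is small.

Write $E$ as the energy of the three-atom model plus the squares with $i\ge4$. At $(p_1,p_2,p_3)$, the first part has value $E_0$, zero gradient and positive semidefinite Hessian. The second part is nonnegative and vanishes at $\Gamma(\tau)$. Eq. 5.5 therefore gives

$$E_0-C\delta^2\le E(\Gamma(\tau))<E_0,\qquad \|\nabla E(\Gamma(\tau))\|\le C\delta,\qquad \nabla^2E(\Gamma(\tau))\succeq-C\delta I.$$

Let $\mathcal R=\{X:\|X-p\|\le R_0,\ 0<t_N\le4\tau_0\}$. For $X\in\mathcal R$, put $\Delta=\|X-\Gamma(t_N)\|$. Strong convexity on the slice and Lipschitz continuity of the Hessian give

$$E(X)-E_0\ge\tfrac\mu4\Delta^2-C\delta^2, \tag{5.6}$$

$$\|\nabla E(X)\|^2>2\mu\,(E(X)-E_0), \tag{5.7}$$

$$\nabla^2E(X)\succeq-C(\Delta+\delta)I. \tag{5.8}$$

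The region $\mathcal R$ contains no stationary point. Such a point would have $E<E_0$ by Eq. 5.7, hence $E=0$ by Step 2, which contradicts Eq. 5.6 for large $N$.

Set $\hat X=\Gamma(2\tau_0)$. Since $E(\hat X)<E_0$ and $E$ is coercive, Step 2 shows that $\min E=0$. For $a=0$ we have $E=P$, so Eq. 1.1 is solvable. This completes (a).

**Step 4: counting steps.** Let $U_*\le E_0/2$ be a small positive constant, and let $\delta^2\le U\le U_*$. Since $u_N$ vanishes at $\Gamma(\tau)$, Eq. 5.6 shows that

$$X\in\mathcal R,\quad E(X)\le E_0+U\quad\Longrightarrow\quad \Delta+|u_N|\le C\sqrt U,\quad \|X-p\|\le R_0/2. \tag{5.9}$$

Put $\mathcal S=\{X\in\mathcal R:\tau_0\le t_N\le3\tau_0\}$, and take $c_0\le\min\{R_0/2,\tau_0,E_0/4\}$. If $X\in\mathcal S$ and $E(X)\le E_0+U_*$, then the ball of radius $c_0$ about $X$ lies in $\mathcal R$, and $\frac34E_0\le E(X)\le\frac32E_0$. So every such point is stalled relative to every other. A continuous path with $E\le E_0+U_*$ can leave $\mathcal S$ only through $t_N=\tau_0$ or $t_N=3\tau_0$.

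Consider a polynomial arc in $\mathcal S$ on which $E\le E_0+U$. Write $x_N(\theta)-o_N=\sum_{j=0}^q\alpha_j\theta^j$ for $0\le\theta\le1$, and put $h=\max_{j\ge1}\|\alpha_j\|^{1/j}$. If $h=0$, the last atom does not move.

If $h>0$, the vectors $\alpha_j/h^j$ with $j\ge1$ have maximum norm one, and $\alpha_0$ is bounded. The squared norm of a nonconstant real vector polynomial is nonconstant. By compactness, $\|\sum_j\alpha_jh^{-j}\theta^j\|^2$ therefore has a coefficient of some degree $l\in\{1,\dots,2q\}$ with modulus at least $c_q>0$.

It follows that the coefficient of $\theta^l$ in $u_N$ has modulus at least $c_qh^l$. By Eq. 5.9 and the equivalence of norms on polynomials of degree at most $2q$, it is at most $C_q\sqrt U$. Hence, along the arc,

$$|t_N(\theta)-t_N(0)|\le C_q\,U^{1/(4q)}. \tag{5.10}$$

For (b), take $U=\delta^2$. Until the path leaves $\mathcal S$, each arc changes $t_N$ by at most $C_q2^{-2^{N+1}/q}$. The total change is at most $C_q2^{-2^N/q}<\tau_0$ for large $N$. Thus the path stays in $\mathcal S$.

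For (c), let $X\in\mathcal S\cap\Omega$, and let $h$ now be the norm of the last atom's component of $s$. The trial point lies in $\mathcal R$, and $u_N(X+\theta s)=u_N(X)+\alpha\theta+h^2\theta^2$ for some number $\alpha$. If the trial point is in $\Omega$, then Eq. 5.9 and $\theta\ge1/2$ force $|\alpha+h^2\theta|\le C\delta$. For $h>0$ this has probability at most $C\delta/(\eta h^2)$. The expected absolute change of $t_N$ in one trial is therefore at most

$$Ch\min\{1,\delta/(\eta h^2)\}\le C\sqrt{\delta/\eta}\le C\,2^{-3\cdot2^{N-1}}.$$

Sum over $2^{2^N}$ trials, stopping at the first exit from $\mathcal S$. An exit requires a total change of at least $\tau_0$, so its probability is at most $C2^{-2^{N-1}}$. ∎

The remaining theorems use the following estimate.

**Lemma.** *Suppose that a run of Algorithm 1 satisfies $\|y_j^*\|^2\le My_j^{*T}s_j$ for $0\le j<k$. Then*

$$\sum_{j<k}\frac{f(X_j)-f(X_{j+1})}{\|g_j\|^2}\ge\frac{c\,k}{(1+M)^3}, \tag{5.11}$$

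*where $c>0$ depends only on $m,\sigma_1,\sigma_2$.*

*Proof.* Put

$$\phi_j=\frac{y_j^{*T}s_j}{s_j^TB_js_j},\qquad \chi_j=\frac{\|B_js_j\|^2}{s_j^TB_js_j}.$$

Eq. 2.1 gives $y_j^Ts_j>0$ and $\phi_j\ge(1-\sigma_2)/\lambda_j$. It also shows that the $j$th summand is at least $\sigma_1\lambda_j/\chi_j\ge\sigma_1(1-\sigma_2)/(\phi_j\chi_j)$.

We first prove that

$$\phi_j\det B_j=\det\mathcal U_j(B_j)\le(1+M)\det B_{j+1}. \tag{5.12}$$

The equality is the BFGS determinant formula. The inequality is immediate if $j<m$. Otherwise, let $\Psi=\mathcal U_j\circ\cdots\circ\,\mathcal U_{j-m+1}$, so that $B_{j+1}=\Psi(I)$ and $\mathcal U_j(B_j)=\Psi(\mathcal U_{j-m}(I))$. The inverse BFGS formula gives $\Psi(B)^{-1}=T^TB^{-1}T+Z$, where $T$ and $Z\succeq0$ do not depend on $B$. Since $\mathcal U_{j-m}(I)\preceq I+ww^T$ for a vector with $\|w\|^2\le M$,

$$\mathcal U_j(B_j)^{-1}\succeq B_{j+1}^{-1}-zz^T,\qquad z=\frac{T^Tw}{\sqrt{1+\|w\|^2}}.$$

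Also $zz^T\preceq\frac{M}{1+M}T^TT\preceq\frac{M}{1+M}B_{j+1}^{-1}$. Hence $1-z^TB_{j+1}z\ge1/(1+M)$, and Eq. 5.12 follows by taking determinants.

The matrix $B_k$ is bounded above by $I$ plus at most $k$ rank-one matrices of norm at most $M$. So $\det B_k\le(1+M)^k$, and Eq. 5.12 gives $\prod_{j<k}\phi_j\le(1+M)^{2k}$.

For finite $m$, we have $\chi_j\le\|B_j\|\le m(1+M)$. For $m=\infty$, at most $k$ eigenvalues of $B_k$ are below one, so taking traces gives $\sum_{j<k}\chi_j\le n-\operatorname{tr}B_k+kM\le k(1+M)$. In both cases the arithmetic–geometric mean inequality proves Eq. 5.11. ∎

Suppose that $L\ge1$ bounds the gradient, its Lipschitz constant and the oscillation of $f$ on the level set. If $\|g_j\|\ge\gamma$ for all $j<k$, where $0<\gamma\le1$, then $y_j^{*T}s_j\ge\gamma\|s_j\|^2$, and we may take $M=4L^2/\gamma$. By the Lemma, every run therefore reaches $\|g_k\|<\gamma$ for some

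$$k\le CL^7\gamma^{-5}. \tag{5.13}$$

**Theorem 2.** *Fix $m\in\{1,2,\dots,\infty\}$, $\sigma_1$ and $\sigma_2$. There are $\rho>0$ and $N_0$ such that the following holds for Model 1 with $N\ge N_0$ and $a\in[0,1]$. In every run of Algorithm 1 with non-crossing steps and $\|X_0-\hat X\|\le\rho$, the iterate $X_k$ is stalled for all $k\le2^{2^N}$.*

*If $X_0=\hat X$, the run converges to a global minimizer, (A1)–(A4) hold, and every factor $\kappa$ valid in Eq. 1.4 satisfies Eq. 1.5.*

*Proof.* Constants may now depend on $m,\sigma_1,\sigma_2$. Put $U_k=E(X_k)-E_0$. For small $\rho$, we have $X_0\in\mathcal S$ and $U_0\le C\rho\le U_*$. We claim that, whenever the first $k$ segments lie in $\mathcal S$,

$$U_k\le\max\{C\rho\,e^{-ck},\ \delta^2\}. \tag{5.14}$$

Assume $U_k>\delta^2$, and let $j<k$. Then $U_j>\delta^2$, and Eq. 2.3 gives $E\le E_0+U_j$ on the $j$th segment. By Eqs. 5.9 and 5.7, on this segment

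$$\Delta+\delta\le C\sqrt{U_j}\le C\|g_j\|.$$

Let $G$ be the mean Hessian on the segment, so that $y_j=Gs_j$. By Eq. 5.8 and $\|g_j\|\le C$, there is a constant $C_1\ge1$ with $0\preceq G+C_1\|g_j\|I\preceq CI$. Since $y_j^Ts_j>0$,

$$\big\|y_j+C_1\|g_j\|s_j\big\|^2\le C\big(y_j^Ts_j+C_1\|g_j\|\|s_j\|^2\big)\le Cy_j^{*T}s_j.$$

Also $\|g_j\|^2\|s_j\|^2\le Cy_j^{*T}s_j$. So the Lemma applies with a constant $M$. Together with Eq. 5.7, it gives

$$\ln\frac{U_0}{U_k}\ge\sum_{j<k}\frac{U_j-U_{j+1}}{U_j}\ge2\mu\sum_{j<k}\frac{U_j-U_{j+1}}{\|g_j\|^2}\ge ck.$$

This proves Eq. 5.14.

Suppose that the segment starting at $X_k$ is the first to leave $\mathcal S$, and cut it at its first exit. Applying Eq. 5.10 with $q=1$ to each segment, we get

$$\tau_0-\rho\le C\sum_{j\le k}\max\{U_j,\delta^2\}^{1/4}\le C\rho^{1/4}+C(k+1)\delta^{1/2}.$$

For a small constant $\rho$, this forces $k+1\ge c\,\delta^{-1/2}=c\,2^{2^{N+1}}$. The algorithm cannot stop in $\mathcal S$, which contains no stationary point. The first assertion follows for large $N$.

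Let $X_0=\hat X$. By Eq. 5.13 and Theorem 1(a), the run stops or clusters at a global minimizer with positive definite Hessian. Take any sufficiently small sphere about it. Some iterate lies inside the sphere with energy below the minimum on the sphere, and Eq. 2.3 keeps all later iterates inside. Hence the run converges, and Theorem 1(a) gives (A1)–(A4). Finally, Eq. 1.4 at $k=2^{2^N}$ gives $\kappa^k\ge1/2$, so $1-\kappa\le(\ln2)/k$. ∎

### Mathematical Proof of the Upper Bounds

Besides the theorems of Sard and Bézout, we use three published results.

- **Quantifier elimination** [19, Theorem 14.16]. Consider an existential formula over $\mathbb R$ with $l$ quantified variables and at most two free variables, whose polynomials have degree at most $d\ge2$ and integer coefficients of at most $b$ bits. It is equivalent to a quantifier-free formula with degrees $d^{O(l)}$ and integer coefficients of $b\,d^{O(l)}$ bits.
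- **Łojasiewicz's inequality** [20]. For a polynomial $h\ge0$ and a compact set, there are $c>0$ and $\vartheta<1$ such that $\|\nabla h\|\ge ch^\vartheta$ at all points of the set where $h$ is sufficiently small.
- **Milnor's bound** [21]. A subset of $\mathbb R^l$ defined by polynomial equations of degree at most $d$ has at most $d(2d-1)^{l-1}$ connected components.

**Theorem 3.** *Fix $m,\sigma_1,\sigma_2$, and allow arbitrary Wolfe steps in Algorithm 1.*

*(a) Let $f$ be a polynomial of degree at most four on $\mathbb R^n$, and let $b\ge1$ be an integer. Suppose that the coefficients are rational, with common denominator and numerators of modulus at most $2^b$, and that $\|X\|\le2^b$ on $\Omega(X_0)$. Then some iterate with $k\le2^{b\,2^{O(n)}}$ is within $2^{-b}$ of a stationary point.*

*(b) Let $P$ be a polynomial of degree at most four with real coefficients of modulus at most $R$, where $R\ge1$. Let $a,\eta,\ell\in(0,1)$, and draw $\varepsilon$ uniformly from $[0,a]^n$. With probability at least $1-\eta$, every run on $P_\varepsilon$ whose level set lies in $[-R,R]^n$ comes within $\ell$ of a stationary point in $2^{O(n)}(R/(a\eta\ell))^{O(1)}$ iterations.*

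*Proof.* By Eq. 5.13, it suffices in each case to find a large enough $\gamma$ such that $\|\nabla f(X)\|<\gamma$ places $X$ near a stationary point.

(a) Put $h=\|\nabla f\|^2$, $\mathcal K=\{X:\|X\|\le2^{b+1}\}$ and

$$\mathcal Z=\{(h(X),\|\nabla h(X)\|^2):X\in\mathcal K\}.$$

By quantifier elimination, this compact planar set is described by polynomials of degree at most $D=2^{O(n)}$ with coefficients of $b\,2^{O(n)}$ bits. We claim that the set

$$A=\{s>0:\ \text{there is }v\text{ with }(s,v)\in\mathcal Z\text{ and }v^{2D}<s^{4D-1}\}$$

is bounded away from zero.

This is clear unless the interval $h(\mathcal K)$ contains all small positive numbers. In that case, let $v(s)=\min\{v:(s,v)\in\mathcal Z\}$. This semialgebraic function satisfies $v(s)\sim cs^\alpha$ as $s\downarrow0$, with $c>0$ and $\alpha<2$ by Łojasiewicz's inequality. Its graph lies in the boundary of $\mathcal Z$, so near zero it lies in the zero set of a nonzero polynomial of degree at most $D$. Two distinct monomials of that polynomial must have the same order in $s$ along the graph. Hence $\alpha$ is rational with denominator at most $D$, and $\alpha\le2-1/D$. The claim follows.

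A second quantifier elimination shows that $\inf A$, if $A$ is nonempty, is a positive root of a nonzero integer polynomial with coefficients of $b\,2^{O(n)}$ bits. By Cauchy's root bound, there is $s_0=2^{-b\,2^{O(n)}}$ such that

$$\|\nabla h\|\ge h^{1-1/(4D)}\qquad\text{on }\mathcal K\cap\{h<s_0\}. \tag{5.15}$$

In this set, $h^{1/(4D)}$ decreases at rate at least $1/(4D)$ per unit length along a steepest descent curve of $h$. Take $\gamma^2=\min\{s_0,(2^{-b}/(4D))^{4D}\}$. From any $X\in\Omega(X_0)$ with $h(X)<\gamma^2$, the curve has length less than $2^{-b}$, stays in $\mathcal K$ and ends at a zero of $h$. Eq. 5.13, with $L=(n2^b)^{O(1)}$, proves (a).

(b) Put $\mathcal K=[-R-1,R+1]^n$ and $G=\nabla^2P$. For $\lambda>0$, let $V$ be the set of values $\nabla P(X)$ at points $X\in\mathcal K$ where $G(X)$ has a singular value at most $\lambda$.

Let $\Phi_{ij}$ be the map $\nabla P$ with its $j$th component replaced by the $i$th coordinate of $X$. Where $G$ is invertible, its Jacobian determinant is $(G^{-1})_{ij}\det G$. Applying the area formula to $\nabla P$, and then to $\Phi_{ij}$ with Bézout's bound $3^{n-1}$, gives

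$$\int_{[0,a]^n}\ \sum_{X\in\mathcal K:\,\nabla P(X)=\varepsilon}|(G(X)^{-1})_{ij}|\,d\varepsilon\le3^{n-1}a^{n-1}(2R+2).$$

By Sard's theorem, almost every $\varepsilon$ is a regular value. If such an $\varepsilon$ lies in $V$, one of its preimages satisfies $\sum_{i,j}|(G^{-1})_{ij}|\ge1/\lambda$. Therefore $\Pr(\varepsilon\in V)\le2^{O(n)}\lambda R/a$.

Put $\gamma=\lambda\ell$ and $V_j=V+[-\gamma,\gamma]^j\times\{0\}^{n-j}$. The intersection of $V_j$ with any line is the projection of a set defined by equations of bounded degree in $O(n)$ variables. Indeed, the singular value condition says that $\|G(X)w\|^2\le\lambda^2$ for some unit vector $w$, and each of the $O(n)$ inequalities becomes an equation after adding a squared slack variable.

By Milnor's bound, each such intersection consists of at most $2^{O(n)}$ intervals. Passing from $V_j$ to $V_{j+1}$ thus adds probability at most $2^{O(n)}\gamma/a$. For a suitable $\lambda=2^{-O(n)}a\eta/R$, we obtain $\Pr(\varepsilon\in V_n)\le\eta$.

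Suppose that $\varepsilon\notin V_n$, $X\in[-R,R]^n$ and $\|\nabla P(X)-\varepsilon\|<\gamma$. The segment from $\nabla P(X)$ to $\varepsilon$ misses $V$. Lift it by solving

$$Y'(\theta)=G(Y(\theta))^{-1}(\varepsilon-\nabla P(X)),\qquad Y(0)=X.$$

While $Y\in\mathcal K$, we have $\|G(Y)^{-1}\|<1/\lambda$, so the speed is less than $\gamma/\lambda=\ell<1$. The solution therefore stays in $\mathcal K$ and exists up to $\theta=1$. Its endpoint is a stationary point of $P_\varepsilon$ within $\ell$ of $X$. Eq. 5.13, with $L=(2nR)^{O(1)}$, proves (b). ∎
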